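# Time and Sample Complexity of Generalization-Aware Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization-aware interestingness measures multiply a power $a$ of the support of a pattern by its improvement over the best of its generalizations. Difference-based optimistic estimates accelerate the search for such patterns in experiments, but it has remained unclear what they guarantee and whether other methods could do much better. We answer both questions for $0<a\le1$, targets in $[0,1]$ and conjunctions of any length over $m$ selectors. All patterns of normalized quality at least $\varepsilon$ can be found with $O(m^K)$ evaluations, for an explicit $K=\Theta(\varepsilon^{-1/a})$. Under the Strong Exponential Time Hypothesis no algorithm has a smaller exponent (for rational parameters with $K\ge2$, except at the thresholds where $K$ jumps). Under the Exponential Time Hypothesis and for small $\varepsilon$, even approximation within a fixed factor needs exponent $\Omega(K)$. We further show that the measures converge uniformly without a depth limit. For small $\varepsilon$ and $m\ge\varepsilon^{-2/a}$, finding an $\varepsilon$-optimal pattern takes $\Theta(\varepsilon^{-\max(3,2/a)}\log m)$ samples. If the threshold is part of the input, the decision task is $\Sigma_2^p$-complete.

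## 1 Introduction

Subgroup discovery [13,25] searches a dataset for describable parts in which a target concept behaves unusually. The descriptions are typically conjunctions of selectors, and they are ranked by an interestingness measure.

Suppose that 10% of the loans of a bank default, but 40% of those matching `income=low` ∧ `region=north`. This pattern says little if `income=low` alone already has a default rate of 39%. Generalization-aware measures [3,9,14] therefore credit a pattern only with its improvement over the best of its generalizations. Lemmerich, Becker and Puppe [14] derived optimistic estimates for these measures from the instances that separate a pattern from its generalizations, and observed large speed-ups.

Their experiments limit the search depth and come without a runtime guarantee. This leaves three questions. Can the optimum over patterns of all lengths be found efficiently? Could better estimates, or an entirely different algorithm, do substantially better? And how much data is needed before the result of an unrestricted search can be trusted?

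In this paper we answer these questions in the worst case. Let the target lie in $[0,1]$, let $0<a\le1$ be the size parameter, and measure support as a fraction of the data. For a quality threshold $\varepsilon$ we define an explicit integer $K=\Theta(\varepsilon^{-1/a})$.

1. **Runtime.** With $m$ selectors and $N$ instances, the task is solvable in time $O(m^KN)$ for fixed $\varepsilon$. A stopping rule added to the algorithm of [14] achieves this (Theorem 2).
2. **Optimality.** Under the Strong Exponential Time Hypothesis (SETH), the exponent $K$ cannot be lowered by any positive constant. This holds for rational parameters with $K\ge2$, except where $K$ jumps (Theorem 3). Under the Exponential Time Hypothesis (ETH) and for small $\varepsilon$, approximation within any fixed factor needs exponent $\Omega(K)$. For $a=1$, so does finding any pattern of positive quality (Theorem 4).
3. **Sample size.** A sample of size $O(\varepsilon^{-\max(3,2/a)}\log m)$ estimates the qualities of all $2^m$ patterns to within $\varepsilon$ (Theorem 1). For $\varepsilon\le1/800$ and $m\ge\varepsilon^{-2/a}$, this order is necessary even to find one $\varepsilon$-optimal pattern (Theorem 5). The optimal rate thus changes at $a=2/3$ and is always slower than the usual square-root rate.
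4. **Variable thresholds.** If $\varepsilon$ is part of the input, deciding whether it is reached is $\Sigma_2^p$-complete for every rational $a\in[0,1]$ (Theorem 6).

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 derives the depth bound and the convergence rate, which Section 5 turns into algorithms. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Background

A *dataset* consists of $N$ instances, with repetitions allowed. Each instance $i$ has a target value $tc(i)\in[0,1]$. For a *binary* target, the instances with value 1 are *positives* and those with value 0 are *negatives*. A *selector* accepts or rejects each instance. The search space is given by an arbitrary set $\Sigma$ of $m$ selectors, presented as an $N\times m$ table.

A *pattern* $P\subseteq\Sigma$ has *length* $|P|$ and *covers* the set $sg(P)$ of instances accepted by all of its selectors. We write $s_P=|sg(P)|/N$ for its support and $\mu_P$ for its mean target value. The proper subsets $H\subset P$ are its *generalizations*. The traditional and the generalization-aware measures are

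$$q^a(P)=s_P^a\,(\mu_P-\mu_\emptyset),\qquad r^a(P)=s_P^a\cdot\max\Big(0,\ \mu_P-\max_{H\subset P}\mu_H\Big).$$

We set $r^a(P)=0$ if $P=\emptyset$ or $s_P=0$. Thus $r^a$ is the measure $r^a_{bin}$ or $r^a_{num}$ of [14], divided by $N^a$ and truncated at zero. Neither change affects the ranking of patterns with positive quality.

Let $r^*=\max_P r^a(P)$. A pattern is *$\varepsilon$-optimal* if $r^a(P)\ge r^*-\varepsilon$. The same definitions apply to a probability distribution over instances. Unless stated otherwise, $a\in(0,1]$ is fixed and asymptotic constants may depend on it.

The *difference set* of $sel\in P$ is $sg(P\setminus\{sel\})\setminus sg(P)$. Let $d_P$ be the smallest fraction of the data in a difference set of $P$. An *optimistic estimate* of $P$ bounds the quality of all supersets of $P$. After normalization, the difference-based estimates of [14, Theorems 2 and 3], minimized over the direct generalizations of $P$, are at most

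$$oe(P)=\max_{0<x\le s_P}\frac{x^a\,d_P}{x+d_P},$$

with $oe(P)=0$ if $s_P=0$. The binary estimate replaces $s_P$ by the fraction of covered positives and counts only negatives in the difference sets. The numeric estimate has an additional factor of at most 1.

We use the two hypotheses through the following standard consequences [11,12]. Their randomized versions give the same conclusions for randomized algorithms.

- **SETH.** For no $\eta>0$ can satisfiability of CNF formulas of size $L$ with $\nu$ variables be decided in time $2^{(1-\eta)\nu}L^{O(1)}$.
- **ETH.** For some $\zeta>0$, satisfiability cannot be decided in time $O(2^{\zeta\nu})$, even for *sparse* formulas. These have at most three literals per clause and at most three occurrences per variable.

## 3 Related Work

Bayardo et al. [4] introduced the minimum improvement constraint, and Webb [24] developed significance tests for rules that improve on their generalizations. Measures that incorporate the improvement appear in [3,9], and a variant is used in recent work on classifier evaluation [22]. The closest work is [14], to which the inequality $r^a(P)\le oe(P)$ and the underlying algorithm are due. To our knowledge, neither the runtime exponent nor the sample complexity of these measures has been determined before.

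For other measures, NP-hardness has been shown by Morishita and Sese [16], Bessiere et al. [5] and Bach [2]. Feldman et al. [8] proved that, for every $\eta>0$, it is NP-hard to find a conjunction that agrees with a fraction $1/2+\eta$ of the labels, even if one agrees with a fraction $1-\eta$. On balanced data the agreement equals $1/2+2q^1$. The traditional task therefore stays hard in the presence of a very strong subgroup, in contrast to Theorem 2. Sampling guarantees for traditional measures [19,21] depend on the capacity of the pattern language, which can be linear in $m$ without a depth limit.

Several of our tools are known. Difference sets are disjoint for the same reason as the critical edges of a minimal hitting set [17], and lower bounds on their size underlie free sets [7]. Theorem 3 starts from the variable-splitting reduction of Pătraşcu and Williams [18]. Theorem 4 uses the row–column test for bivariate polynomials [1,20] and complementary sets in the style of Lund and Yannakakis [15]. Polynomial codes have been used for nearly tight ETH bounds by Guruswami et al. [10]. Theorem 5 follows Fano's method.

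## 4 Guarantees for Generalization-Aware Subgroup Mining

We first explain why the conventional estimate gives no polynomial guarantee. We then combine all difference sets of a pattern into a depth bound and derive a convergence rate from it.

### 4.1 Pruning Based on Covered Positives

The conventional estimate [3], [14, Theorem 1] is $(p_P/N)^a(1-\max_{H\subseteq P}\mu_H)$, where $p_P$ counts the covered positives. Take $m$ positives and $2m$ negatives. One selector rejects exactly $m$ negatives, and each other selector rejects only one of these.

All target shares lie in $[1/3,1/2]$, and $1/9\le r^*\le1/6$. The estimate is always at least $3^{-a}/2\ge1/6$. Hence all $2^m$ patterns are visited, although a strong pattern of length one exists.

### 4.2 A Difference-based Depth Bound

A good pattern needs a large difference set for each of its selectors, and these sets compete for the same instances. For $k\ge1$ define

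$$\varepsilon_k=\max_{0\le x\le1}\frac{x^a(1-x)}{1+(k-1)x},\qquad K(\varepsilon)=\max\{k:\varepsilon_k\ge\varepsilon\},$$

with $K(\varepsilon)=0$ if $\varepsilon>\varepsilon_1$. The maximum is attained in $(0,1)$, so the sequence $\varepsilon_k$ is strictly decreasing.

**Lemma 1.** *Let $P$ have length $k\ge1$ and support $s>0$, in a dataset or under a distribution. Then*

$$r^a(P)\le oe(P)\le\varepsilon_k\qquad\text{and}\qquad r^a(P)\le\min\big(s^a,\ s^{a-1}/k,\ k^{-a}\big).$$

*Moreover, $\frac12(k+1)^{-a}\le\varepsilon_k\le k^{-a}$.*

*Proof.* Let $d=d_P$, and let $H$ arise by removing a selector with the smallest difference set. Targets are nonnegative, so $\mu_H\ge s\mu_P/(s+d)$. Thus $\mu_P-\mu_H\le d/(s+d)$, and $r^a(P)\le s^ad/(s+d)\le oe(P)$.

An instance in the difference set of $sel$ is rejected by $sel$ and by no other selector of $P$. The $k$ difference sets and $sg(P)$ are therefore pairwise disjoint, and $s+kd\le1$. For $0<x\le s$ this gives $d\le(1-x)/k$, and so

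$$\frac{x^ad}{x+d}\le\frac{x^a(1-x)}{1+(k-1)x}\le\frac{x^a}{1+kx}\le\min\big(x^a,\ x^{a-1}/k,\ k^{-a}\big).$$

The last step uses $(kx)^a\le1+kx$. The last two inequalities hold for all $x\in(0,1]$, which proves all upper bounds. Inserting $x=1/(k+1)$ gives the lower bound on $\varepsilon_k$. □

A pattern of quality at least $\varepsilon$ thus has length at most $K(\varepsilon)$, where

$$(2\varepsilon)^{-1/a}-2<K(\varepsilon)\le\varepsilon^{-1/a}.$$

For $a=1$ we have $1/\varepsilon_k=\min_x(1/x+k/(1-x))=(1+\sqrt k)^2$. For example, $K(0.1)=4$ and $K(0.05)=12$, whatever the size of the dataset.

### 4.3 Convergence Without a Depth Limit

There are few short patterns, so their qualities can be estimated simultaneously. Long patterns have low quality both in the population and in every sample. Balancing these two effects yields the exponent

$$\gamma=\max(3,\,2/a).$$

**Theorem 1.** *Let $\hat r^a$ be computed on $N$ independent instances from any distribution with targets in $[0,1]$, and let $0<\delta<1$. With probability at least $1-\delta$,*

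$$\max_{P\subseteq\Sigma}|\hat r^a(P)-r^a(P)|\le6\left(\frac{\ln(10m/\delta)}{N}\right)^{1/\gamma}.$$

*Proof.* Put $\lambda=\ln(10m/\delta)/N$. We may assume $\lambda\le1$. Consider independent centered variables with absolute value at most 1 and variance at most $v$. By Bernstein's inequality [6], their average exceeds $\sqrt{2vx}+x$ in absolute value with probability at most $2e^{-Nx}$.

For each $k\ge1$, apply this with $x=k\lambda$ to $\mathbf 1_{sg(H)}-s_H$ and to $\mathbf 1_{sg(H)}(tc-\mu_H)$, for the at most $(2m)^k$ patterns $H$ of length at most $k$. Patterns with $s_H=0$ almost surely cover no sampled instance. The total failure probability is at most $4\sum_{k\ge1}(\delta/5)^k\le\delta$. Outside this event, whenever $|H|\le k$,

$$|\hat s_H-s_H|,\quad \hat s_H\,|\hat\mu_H-\mu_H|\ \le\ \sqrt{2s_Hk\lambda}+k\lambda.\tag{1}$$

Fix $P$ of length $k\ge1$. Write $s=s_P$ and $E=|\hat r^a(P)-r^a(P)|$.

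*Case $s\le16k\lambda$.* By (1), $\hat s_P\le23k\lambda$. Lemma 1 places both qualities between 0 and

$$\min\big((23k\lambda)^a,k^{-a}\big)\le(23\lambda)^{a/2}\le5\lambda^{1/\gamma}.$$

*Case $s>16k\lambda$.* For every $H\subseteq P$, the right side of (1) is at most $2\sqrt{s_Hk\lambda}\le s_H/2$. Hence $\hat s_H\in[s_H/2,3s_H/2]$ and $|\hat\mu_H-\mu_H|\le4\sqrt{k\lambda/s}$. The improvement of $P$ therefore changes by at most $8\sqrt{k\lambda/s}$. Since $|y^a-1|\le|y-1|$ for $y>0$, we also have $|\hat s_P^a-s^a|\le2s^a\sqrt{k\lambda/s}$. Together,

$$E\le10\,s^{a-1/2}\sqrt{k\lambda}.\tag{2}$$

Lemma 1, applied to both the distribution and the sample, gives

$$E\le2s^{a-1}/k\qquad\text{and}\qquad E\le2s^a.\tag{3}$$

Multiplying the square of (2) by the first bound of (3) eliminates $k$ and yields $E\le6s^{a-2/3}\lambda^{1/3}$.

For $a\ge2/3$ this is at most $6\lambda^{1/3}$. For $a<2/3$ and $s\ge\sqrt\lambda$ it is at most $6\lambda^{a/2}$. For $s<\sqrt\lambda$, the second bound of (3) gives $E\le2\lambda^{a/2}$. □

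No such result holds for $q^1$. If there are $m$ equally likely instances and selector $j$ rejects only instance $j$, then every set of instances is a subgroup. The standard VC-dimension argument shows that $\Omega(m)$ samples are then needed for a small constant error.

## 5 Algorithm

The algorithm of [14] evaluates patterns level by level and propagates $\max_{H\subset P}\mu_H$ from direct generalizations. It stops extending a pattern whose optimistic estimate is below the current threshold. This threshold is either supplied by the user or, in top-$\ell$ mining, is the $\ell$-th best quality seen so far. We add one rule: *stop after level $j$ if the current threshold exceeds $\varepsilon_{j+1}$.*

**Theorem 2.** *Let the targets lie in $[0,1]$, and let $0<\varepsilon\le\varepsilon_1$ and $K=K(\varepsilon)$.*

*(i) Suppose $\varepsilon$ is the supplied threshold, or the unknown $\ell$-th best quality in the dataset. The algorithm returns the exact result over patterns of all lengths after at most $\sum_{j\le K}\binom mj$ evaluations. For fixed $\varepsilon$ and $\ell$ it takes time $O(m^KN)$. Without the added rule it ends by level $K+1$.*

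*(ii) Draw $\lceil(12/\varepsilon)^\gamma\ln(10m/\delta)\rceil$ independent instances from any dataset or distribution. With probability at least $1-\delta$, the best pattern of length at most $K$ in the sample is $\varepsilon$-optimal.*

*Proof.* (i) The current threshold never exceeds $\varepsilon$, so pruning loses no pattern of quality at least $\varepsilon$. By Lemma 1, all these patterns have been evaluated after level $K$. The threshold then equals $\varepsilon>\varepsilon_{K+1}$, and the rule applies. If the rule applies earlier, Lemma 1 shows that no longer pattern belongs to the result. Each evaluation takes time $O(KN)$. Without the rule, every pattern on level $K+1$ has $oe(P)\le\varepsilon_{K+1}<\varepsilon$ and is pruned.

(ii) By Theorem 1, with probability at least $1-\delta$ all qualities are estimated to within $\varepsilon/2$. If $r^*<\varepsilon$, every pattern is $\varepsilon$-optimal. Otherwise an optimal pattern has length at most $K$, so the selected pattern loses at most twice the estimation error. □

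The search in (ii) takes time independent of the size of the original dataset.

## 6 Lower Bounds

We now compare these guarantees with all possible algorithms. Every construction uses a binary target, so the bounds also apply to numeric targets.

### 6.1 Covering Datasets

In a *covering dataset* there are $p>0$ positives, and every selector accepts all of them.

**Lemma 2.** *In a covering dataset, let $P\ne\emptyset$ cover $u$ negatives, and let its smallest difference set contain $d$ instances. Then*

$$r^a(P)=\Big(\frac{p+u}{N}\Big)^a\Big(\frac p{p+u}-\frac p{p+u+d}\Big)\le\Big(\frac pN\Big)^a\frac d{p+u+d},$$

*with equality if $u=0$.*

*Proof.* Adding a selector never lowers the target share, so the best generalization is a direct one with the smallest difference set. This gives the formula. The inequality follows from $p(p+u)^{a-1}\le p^a$. □

In the next two subsections the selectors are divided into $k$ *groups*. Each group has a *block* of negatives, rejected by exactly the selectors of that group. Further negatives, called *tests*, encode a formula.

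A pattern is *complete* if it has exactly one selector from each group. It is *crowded* if it has at least two from some group. In a covering dataset, the difference sets of two selectors from the same group contain only tests.

### 6.2 Exact Search

**Theorem 3.** *Assume SETH. Fix $k\ge2$ and rational numbers $a\in(0,1]$ and $0<\varepsilon<\varepsilon_k$. For no $\eta>0$ can one decide whether $r^*\ge\varepsilon$ in time $m^{k-\eta}N^{O(1)}$.*

The difficulty is that a large difference set could compensate for a violated clause. We prevent this with auxiliary tests that hold the target share of one generalization constant.

*Proof.* Take a CNF formula with $\nu$ variables and $c\ge1$ clauses, none containing a variable twice. Split the variables into $k$ nearly equal parts. Group $j$ has one selector for each assignment to part $j$, so $m\le k2^{\lceil\nu/k\rceil}$. We build a covering dataset.

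*Tests.* Consider a clause, and let $l_1,\dots,l_n$ be its literals outside part 1. Its *clause test* is accepted by a selector if and only if the selector's assignment makes no literal of the clause true.

For each $t\le n$ the clause also has a *shadow test*, which all selectors of group 1 reject. Any other selector accepts it if and only if its assignment is compatible with "$l_1,\dots,l_{t-1}$ are false and $l_t$ is true". For any choice of one selector from each of the groups $2,\dots,k$, exactly one of these $n+1$ tests is accepted by all of them.

Include $k$ copies of every test, and let $T\ge kc$ be the total number of tests. Block 1 has size $b-kc$, and the other blocks have size $b$. With $p$ positives, there are $N(b)=p+kb+T-kc$ instances.

*Parameters.* Substituting $x=1/(1+k\theta)$ shows that $\varepsilon_k=\max_{\theta>0}\frac\theta{1+\theta}(1+k\theta)^{-a}$. We can therefore fix a rational $\theta>0$ and an integer $C>1/\varepsilon$ such that $\theta C$ is an integer, $\theta C\ge3+1/\theta$, and

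$$\frac\theta{1+\theta}\,(1+k\theta+1/C)^{-a}>\varepsilon.$$

Put $p=CT$ and $G(b)=(p/N(b))^a\,b/(p+b)$. Then $G(\theta p)>\varepsilon$, while $G(b)<\varepsilon$ for $b>p\varepsilon^{-1/a}$. Choose the first integer $b\ge\theta p$ with $G(b+1)<\varepsilon$. Thus $G(b)\ge\varepsilon$ and $N=N(b)=O(T)$. Since $(1+k/N)^a\le1+k/(p+b)$,

$$\Big(\frac pN\Big)^a\frac b{p+b+k}\le\Big(\frac p{N+k}\Big)^a\frac b{p+b}\le G(b+1)<\varepsilon.\tag{4}$$

*Qualities.* We apply Lemma 2 to three kinds of nonempty patterns.

1. The pattern is complete. Without its selector from group 1, it covers exactly $(b-kc)+kc=b$ negatives. That selector thus has a difference set of size $b-u$. All other difference sets have size at least $b$. If the assignment satisfies the formula, then $u=0$ and $d=b$, and the quality is $G(b)\ge\varepsilon$. Otherwise $u\ge k$ and $d\le b$, and the quality is below $\varepsilon$ by (4).

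2. The pattern is crowded. Then $d\le T$, and the quality is at most $T/p<\varepsilon$.

3. The pattern misses a group. Then $u\ge b-T$ and $d\le b+T$. From $k\le T\le b$ and $p\le b/\theta$ we obtain $bk+T(p+b+k)\le bT(3+1/\theta)\le b^2$. Consequently
$$\frac d{p+u+d}\le\frac{b+T}{p+2b}\le\frac b{p+b+k},$$
and the quality is below $\varepsilon$ by (4).

So $r^*\ge\varepsilon$ if and only if the formula is satisfiable. Up to factors polynomial in the formula size, the construction takes time $2^{\nu/k}$ and the supposed algorithm takes time $2^{(1-\eta/k)\nu}$. This contradicts SETH. □

Unless $\varepsilon=\varepsilon_{K(\varepsilon)}$, we may take $k=K(\varepsilon)$ whenever this is at least 2. For instance, with $a=1$ and $\varepsilon=0.1$, time $O(m^4N)$ suffices, and under SETH time $m^{3.99}N^{O(1)}$ does not.

### 6.3 Approximate Search

**Theorem 4.** *Assume ETH. For each $a\in(0,1]$ there is a $c>0$ with the following properties.*

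*(i) For every integer $\rho\ge1$ and all sufficiently small $\varepsilon$, no algorithm with runtime $O((mN)^{cK(\varepsilon)/\rho^2})$ finds a pattern of quality at least $r^*/\rho$ in every dataset with $r^*\ge\varepsilon$.*

*(ii) For $a=1$ and all sufficiently small $\varepsilon$, no algorithm with runtime $O((mN)^{cK(\varepsilon)})$ finds a pattern of positive quality in every dataset with $r^*\ge\varepsilon$.*

We need an encoding in which unsatisfiability leaves about as many tests covered as one selector can reject. A *grid* has $2g$ rows and $2g$ columns, a finite field, and distinct field elements $\xi_1,\dots,\xi_{2g}$. Each row and each column has a set of admissible *labels*, which are polynomials of degree less than $g$. Given row labels $R_i$ and column labels $C_j$, cell $(i,j)$ *agrees* if $R_i(\xi_j)=C_j(\xi_i)$.

**Lemma 3.** *Fix $g$. A sparse formula with sufficiently many variables $\nu$ can be turned into a grid over the field of size $Q=2^t$, where $t=\lfloor10\nu/g^2\rfloor$, in time polynomial in $Q^g$. If the formula is satisfiable, some admissible labeling makes all cells agree. Otherwise every admissible labeling has more than $g$ disagreeing cells.*

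*Proof.* Split the variables into $g$ nearly equal parts. The *type* of a clause is the set of parts it touches, so there are at most $g^3$ types. Distribute the clauses of each type evenly over $g$ bundles.

At most $3\lceil\nu/g\rceil$ clauses touch part $i$, and at most $3\lceil\nu/g\rceil/g+g^3$ of them lie in bundle $j$. For large $\nu$, the set $X_{ij}$ of variables of part $i$ that occur in bundle $j$ therefore has at most $t$ elements. For $i,j\le g$, read the first $|X_{ij}|$ bits of a field element in cell $(i,j)$ as an assignment to $X_{ij}$.

A label of row $i\le g$ is admissible if its assignments to $X_{i1},\dots,X_{ig}$ are consistent. A label of column $j\le g$ is admissible if its assignments to $X_{1j},\dots,X_{gj}$ satisfy bundle $j$. In the other rows and columns every label is admissible.

Given a satisfying assignment, fill the first $g\times g$ cells accordingly. Interpolate a polynomial of degree less than $g$ in each of two variables. Its restrictions are admissible labels, and all cells agree. Conversely, if all cells agree, the first $g$ rows define an assignment that satisfies every bundle.

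Now suppose that at most $g$ cells disagree. Then there are a set $I$ of $g$ rows and a set $J$ of $g$ columns without any disagreement. Let $\Phi$ be the polynomial of degree less than $g$ in each variable with $\Phi(\xi_i,\cdot)=R_i$ for $i\in I$.

Every $C_j$ coincides with $\Phi(\cdot,\xi_j)$ at the $g$ points indexed by $I$, so the two are equal. Every $R_i$ then coincides with $\Phi(\xi_i,\cdot)$ at the $g$ points indexed by $J$, so these are equal too. Hence all cells agree, and the formula is satisfiable. □

*Proof of Theorem 4.* Apply Lemma 3, with $g$ chosen below. If some label set is empty, the formula is unsatisfiable and we stop. Otherwise take $h^2$ copies of each row and column. These are the $k=4gh^2$ groups, and the admissible labels are their selectors.

For each copy of a row $i$, each copy of a column $j$, each $z\in\mathbb F_2^t$ and each bit $\beta$, create one test. A selector $R$ of that row copy rejects it if $\langle z,R(\xi_j)\rangle=\beta$. A selector $C$ of that column copy rejects it if $\langle z,C(\xi_i)\rangle\ne\beta$. In all other cases it is accepted.

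Of the $2Q$ tests for this pair of copies, $R$ and $C$ jointly accept none if the cell agrees, and $Q/2$ otherwise. Each selector rejects $w=2gh^2Q$ tests, and there are $kw$ tests in total.

If the formula is satisfiable, some complete pattern covers no test. If not, apply Lemma 3 to each of the $h^4$ pairs of a row copy index and a column copy index. This shows that every complete pattern covers at least

$$h^4\cdot gQ/2=h^2w/4\tag{5}$$

tests. The same holds for every pattern that is not crowded, since it extends to a complete one.

(i) Take $h=17\rho$ and $g=\lfloor(2\varepsilon)^{-1/a}/(12h^2)\rfloor$. Form a covering dataset with $p=hw$ positives and blocks of size $hw$, so that $N\le3kp$. Write $A=(p/N)^a$.

In the satisfiable case some pattern has $u=0$ and $d\ge p$. Lemma 2 gives $r^*\ge A/2\ge(3k)^{-a}/2\ge\varepsilon$.

In the unsatisfiable case, a crowded pattern has $d\le w$ and quality at most $A/h$. Any other nonempty pattern has $d\le2hw$ and $u\ge h^2w/4$, and hence quality at most $8A/h$. Both bounds are below $A/(2\rho)$. The quality of the returned pattern, computable by Lemma 2, therefore decides satisfiability.

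(ii) Take $h=1$ and $g=\lfloor1/(640\varepsilon)\rfloor$. Replicate every test $Q^g$ times and multiply $w$ by $Q^g$. Each group takes part in $2w$ tests, and the bound (5) reads $w/4$. Add the following instances.

- For each group, a block of $5w$ negatives.
- For each group, $8w$ positives spread evenly over the pairs $(z,\beta)\in\mathbb F_2^{tg}\times\mathbb F_2$. Such an instance is rejected exactly by the labels $v$ of that group with $\langle z,v\rangle=\beta$, where $v$ is read as a bit vector.
- $4kw-w/4$ negatives accepted by all selectors.
- $2kw-w/4$ positives rejected by all selectors.

Then $\mu_\emptyset=1/2$ and $N\le20kw$. For $P\ne\emptyset$, let $f(P)$ be the number of covered positives minus the number of covered negatives. The block and the positives of a group contribute $3w$ if $P$ has no selector from it, $4w$ if $P$ has one, and at most $2w$ if $P$ has several.

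Adding a selector from a missing group cannot decrease $f$. Neither can dropping all but one selector of a group, because at most $2w$ tests become covered. So $f$ is maximized by a complete pattern, where it equals $w/4$ minus the number of covered tests.

If the formula is unsatisfiable, then $f\le0$ throughout, and $r^*=0$. If it is satisfiable, some complete pattern has $f=w/4$, while its nonempty generalizations have $f\le w/4-w<0$. Its quality is $f/(2N)\ge1/(160k)\ge\varepsilon$. Checking whether the returned pattern has $\mu_P>1/2$ decides satisfiability.

*Runtime.* In both parts $g$ and $h$ are constants, so $mN=O(Q^{3g})=O(2^{30\nu/g})$. Suppose the algorithm has runtime $O((mN)^{\zeta g/60})$. We cut it off at that bound and answer "unsatisfiable" if it returns no pattern. This decides sparse formulas in time $O(2^{\zeta\nu/2})$. For large $g$ the construction and the final check fit within this bound, which contradicts ETH.

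For small $\varepsilon$, the number $g$ is large. It is at least a constant multiple of $K(\varepsilon)/\rho^2$ in (i), and of $K(\varepsilon)$ in (ii), with constants depending only on $a$. □

Theorems 3 and 4(i) remain true if $\Sigma$ must be closed under negation. In a covering dataset, a pattern with a negated selector covers no positive and has quality zero.

### 6.4 Sample Size

**Theorem 5.** *Let $\varepsilon\le1/800$ and $m\ge\varepsilon^{-2/a}$. Suppose an algorithm draws $N$ independent instances and, for every distribution with a binary target and $m$ selectors, returns an $\varepsilon$-optimal pattern with probability at least $1/2$. Then $N=\Omega(\varepsilon^{-\gamma}\log m)$, regardless of its runtime.*

*Proof.* We hide one slightly better selector in each of $k$ groups, and show that an $\varepsilon$-optimal pattern must identify most of them. We use two choices of parameters:

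$$k=\lfloor1/(50\varepsilon)\rfloor,\quad\pi=1/16\qquad\text{or}\qquad k=\lfloor(50\varepsilon)^{-1/a}\rfloor,\quad\pi=1/k.$$

In both cases $k\ge16$, $1/k\le\pi\le1/16$ and $\pi^{a-1}/(48k)>\varepsilon$. Put $U=k\pi\ge1$. Form $k$ groups of $M=\lfloor m/k\rfloor\ge\sqrt m\ge16$ selectors. Any remaining selectors reject everything, so patterns containing them have quality zero.

*Distribution.* Let $\theta\in\{1,\dots,M\}^k$ mark one *planted* selector per group. The distribution $\mathcal D_\theta$ is a mixture with the following unnormalized weights.

- Positives of weight $U$ are accepted by all $kM$ selectors.
- Positives of weight $kU/(U-\frac12)-U$ are rejected by all selectors.
- For each group $j$, there are negatives of weight 1 that all other groups accept. The selectors of group $j$ accept such an instance independently, the planted one with probability $\pi-1/k$ and the others with probability $\pi$.

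The total weight $Z$ lies in $[2k,3k]$, and $\mu_\emptyset=U/(2U-\frac12)$. A nonempty pattern over the $kM$ selectors that covers negative weight $u$ has target share $U/(U+u)$. It exceeds $\mu_\emptyset$ only if $u<U-\frac12$.

*Qualities.* Put $A=U^{a-1}Z^{-a}$. The planted pattern has $u=U-1$. Its nonempty generalizations have $u\ge U-\pi$, so its best generalization is $\emptyset$. Its quality is

$$\Big(\frac{2U-1}Z\Big)^a\Big(\frac U{2U-1}-\frac U{2U-\frac12}\Big)\ge\frac{(2U-1)^{a-1}}{4Z^a}\ge\frac A8.$$

If a pattern is crowded, removing one of two selectors from the same group adds no positives and negative weight at most $\pi$. By the calculation of Lemma 2, its quality is at most $(U/Z)^a\pi/U\le A/16$. If a pattern is not crowded and has at most $k/2$ planted selectors, then $u\ge U-\frac12$ and its quality is zero.

Since $A/16\ge\pi^{a-1}/(48k)>\varepsilon$, an $\varepsilon$-optimal pattern is not crowded and has more than $k/2$ planted selectors. Let $S$ be the event that the output has these two properties.

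*Information.* Choose $\theta$ uniformly, so that $S$ has probability $\alpha\ge1/2$. Let $\mathcal D_0$ be the distribution without planted selectors. If the sample is drawn from $\mathcal D_0$ instead, the output is independent of $\theta$. Then $S$ has probability $\alpha_0\le2^kM^{-k/2}\le M^{-k/4}$.

An instance is negative with probability $k/Z\le1/2$. Given its group, only one Bernoulli variable distinguishes $\mathcal D_\theta$ from $\mathcal D_0$. Bounding its relative entropy by its $\chi^2$-divergence gives

$$\mathrm{KL}(\mathcal D_\theta\,\|\,\mathcal D_0)\le\frac12\cdot\frac{k^{-2}}{\pi(1-\pi)}\le\frac1{k^2\pi}.$$

The data-processing inequality for the indicator of $S$ now yields

$$\frac N{k^2\pi}\ge\alpha\ln\frac1{\alpha_0}-\ln2\ge\frac k8\ln M-\ln2\ge\frac k{10}\ln M.$$

Thus $N\ge k^3\pi\ln(m)/20$. The first choice of parameters gives $\Omega(\varepsilon^{-3}\log m)$, and the second gives $\Omega(\varepsilon^{-2/a}\log m)$. □

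In this range, the sample size of Theorem 2(ii) is therefore optimal up to a constant factor for fixed $\delta\le1/2$. It has order $\varepsilon^{-3}\log m$ for the generalization-aware weighted relative accuracy ($a=1$), and $\varepsilon^{-4}\log m$ for the binomial measure ($a=1/2$).

### 6.5 Variable Thresholds

If the threshold may shrink with the input, patterns can be long and the maximum over their generalizations becomes a second source of hardness.

**Theorem 6.** *Fix a rational $a\in[0,1]$. Given a dataset with a binary target and a rational $\varepsilon>0$, deciding whether $r^*\ge\varepsilon$ is $\Sigma_2^p$-complete.*

*Proof.* The question is whether some nonempty $P$ with $s_P>0$ satisfies $s_P^a(\mu_P-\mu_H)\ge\varepsilon$ for all $H\subset P$. It thus lies in $\Sigma_2^p$. For hardness we reduce from the $\Sigma_2^p$-complete problem of deciding $\exists x\,\forall y\,\psi(x,y)$ with $\psi$ in 3-DNF [23].

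Use selectors $x_i,\bar x_i,y_j$ and $c$, and identify a pattern with its 0/1 vector. Turn each term of $\psi$ into a product, writing $\bar x_i$ for $\neg x_i$ and $1-y_j$ for $\neg y_j$. Let $g$ be the sum of these products plus $\sum_i(1-x_i)(1-\bar x_i)$. If $B\ge1$ is the total number of summands, then $0\le g\le B$. Define

$$h=\sum_i(1-x_i-\bar x_i)^2+\sum_j(1-y_j),\qquad f=c\,(B-2Bh)-(1-c)\,g,$$

and $J(P)=f(P)-\max_{H\subset P}f(H)$ for $P\neq\emptyset$.

If $c\notin P$ or $h(P)\ge1$, then $f(P)\le0$, and comparison with $\emptyset$ gives $J(P)\le B$. Otherwise $P$ consists of $c$, all $y_j$ and the literals of one assignment $x$, and $f(P)=B$. Its generalizations containing $c$ have $f\le-B$. A generalization without $c$ has $f=0$ if it keeps all literals of $x$ and its $y$-part falsifies $\psi(x,\cdot)$, and has $f\le-1$ otherwise. Hence the quantified formula is true if and only if some pattern has $J(P)\ge B+1$.

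The polynomial $f$ has degree at most four. Expanding it in the complemented variables gives

$$f(P)=\sum_{|F|\le4}\alpha_F\,\mathbf 1[P\cap F=\emptyset],$$

with integer coefficients and polynomially bounded $T=\sum_F|\alpha_F|$. For each $F$, create $|\alpha_F|$ instances rejected by exactly the selectors in $F$. They are positive if $\alpha_F>0$ and negative otherwise. Add $W=5T^2$ positives and $W$ negatives accepted by all selectors.

Then $N=2W+T$ and $\mu_P=\frac12+f(P)/(2|sg(P)|)$, with $2W\le|sg(P)|\le N$. So $2N(\mu_P-\frac12)$ differs from $f(P)$ by at most $T^2/(2W)$. Also $1-s_P^a\le T/(2W)$ and $|J(P)|\le2T$. It follows that

$$|2N\,r^a(P)-\max(0,J(P))|\le2T^2/W<1/2.$$

The threshold $\varepsilon=(B+\frac12)/(2N)$ completes the reduction. □

The case $a=0$ is the minimum improvement constraint of [4]. Traditional measures can be handed to constraint solvers [2]. By Theorem 6, the general decision task for $r^a$ has no polynomial-time translation into a SAT instance or an integer linear program, unless the polynomial hierarchy collapses.

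## 7 Conclusions

For bounded targets and $0<a\le1$, the comparison with generalizations limits the search depth by itself. Difference-based pruning therefore runs in polynomial time at every fixed quality threshold, and a sample logarithmic in the number of selectors suffices. Within the stated parameter ranges, the runtime exponent is exact under SETH, its order is necessary for constant-factor approximation under ETH, and the sample size is optimal unconditionally.

These are worst-case results, and the exponent is large for small thresholds. Tighter estimates can still help on particular datasets. It remains open which assumptions on the data permit a smaller exponent, and what the optimal sample size is when $m<\varepsilon^{-2/a}$.
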